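\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\KL}{\operatorname{KL}}

\title[Beyond the small diffusion approximation]
{A hierarchy of rates beyond the small diffusion approximation:
adaptive inference for sampled density dependent Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a density dependent Markov chain of size $N$, such as an epidemic
or a reaction network, observed at $n$ equidistant times. Such data are
usually modelled by a small diffusion, whose drift and diffusion parameters
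have the rates $\sqrt N$ and $\sqrt n$. We show that these are the first two
terms of a hierarchy. If $n\to\infty$ and $n/N\to0$, a parameter which first
appears in the $j$-th moment of the jumps has the optimal rate
$\sqrt N(n/N)^{(j-1)/2}$. We prove local asymptotic normality with explicit
information matrices, and construct efficient adaptive estimators and
chi-squared tests for all levels $j$. We then give a necessary and sufficient
condition for the chain and its diffusion approximation to be asymptotically
equivalent in Le Cam's sense. Finally, for any $n$ and under partial
observation, we determine exactly when two chains on the same observed
lattice can be distinguished.
\end{abstract}

\maketitle

\section{Introduction}

Let $L\subset\Z^d\setminus\{0\}$ be a finite set which generates the group
$\Z^d$. We consider the Markov chain $(X_t)_{t\in[0,1]}$ on $N^{-1}\Z^d$ with
transitions
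\begin{equation}\label{chain}
x\longrightarrow x+\ell/N\quad\text{at rate}\quad N\lambda^N_\ell(x,\theta),
\qquad \ell\in L,
\end{equation}
where $\lambda^N_\ell\to\lambda_\ell$ as $N\to\infty$. The size $N$ and the
initial state are known. The parameter $\theta$ lies in a compact convex set
$\Theta\subset\R^p$ with nonempty interior. We observe $X_{t_0},\dots,X_{t_n}$,
where $t_k=kh$, $h=1/n$ and $n=n_N$. The jump moments are the tensors
\[
\kappa_j(x,\theta):=\sum_{\ell\in L}\ell^{\otimes j}\lambda_\ell(x,\theta),
\qquad j\ge1 .
\]
With $b=\kappa_1$, $a=\kappa_2$ and $\varepsilon=N^{-1/2}$, the chain is
commonly replaced by the small diffusion
\begin{equation}\label{sde}
dY_t=b(Y_t,\theta)\,dt+\varepsilon\,a^{1/2}(Y_t,\theta)\,dW_t,\qquad Y_0=X_0,
\end{equation}
known in chemistry as the Langevin equation; see Ethier and Kurtz \cite{EK}.

Inference for sampled small diffusions goes back to Genon-Catalot \cite{GC}
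and Lar\'edo \cite{La}. S\o rensen and Uchida \cite{SU} estimated drift
parameters at rate $\varepsilon^{-1}$ and diffusion parameters at rate
$\sqrt n$. Gloter and S\o rensen \cite{GS} did so under the balance condition
$(\varepsilon n^\rho)^{-1}=O(1)$ with arbitrary $\rho$. Guy, Lar\'edo and Vergu
\cite{GLV1,GLV2} based their contrasts on the limiting ordinary differential
equation and applied them to epidemics. Kawai and Uchida \cite{KU} showed that
the two kinds of parameters can be estimated and tested adaptively, that is,
one after the other, and applied this to the diffusion approximation of the
SIR model. In that application the data come from \eqref{chain} and not from
\eqref{sde}. One may therefore ask whether an adaptive procedure should stop
after the diffusion parameter, and what is lost if it does.

The literature on reaction networks shows that something can be lost. Craciun
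and Pantea \cite{CP} characterized the networks whose rate constants are
identified by $b$. Faul, Hoessly and Xia \cite{FHX} did the same for $(b,a)$
and gave examples in which different rate constants have the same Langevin
equation. The chain itself is identifiable on a sufficiently large state
space (Enciso, Erban and Kim \cite{EEK}). These results are structural, and
they do not say how often a large system must be sampled.

The closest quantitative results concern independent increments. Duval and
Hoffmann \cite{DH} proved local asymptotic normality (LAN) for the intensity
of a symmetric random walk at different time scales. Duval \cite{Du} showed
that a compound Poisson process cannot be estimated consistently when, in our
notation, $n$ grows more slowly than $\sqrt N$, and studied when its
increments cannot be told from Gaussian ones. Carpentier, Duval and Mariucci
\cite{CDM} bounded the total variation distance between sampled small jumps
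and Gaussian variables in terms of third and fourth moments; the orders $r_3$
and $r_4$ below appear in their bounds. Konakov, Mammen and Woerner \cite{KMW}
gave sufficient conditions for sparsely observed chains with densities to be
close to a diffusion. Moment hierarchies also occur in Gaussian mixtures with
a weak signal; see Katsevich and Bandeira \cite{KB}.

In this paper we answer the above question for the model \eqref{chain}. Put
\begin{equation}\label{rates}
r_j:=\sqrt N\,\bigl(1\wedge n/N\bigr)^{(j-1)/2}.
\end{equation}
For $n\le N$ the first terms are
$\varepsilon^{-1},\ \sqrt n,\ \varepsilon n,\ \varepsilon^2n^{3/2}$. We say that
a parameter has level $j$ if it first appears in $\kappa_j$. Our main results
are the following. The first three assume $n\to\infty$ and $n=o(N)$.
\begin{enumerate}
\item The exact likelihood is LAN with rate $r_j$ at level $j$, and the levels
are orthogonal. Level $j\ge2$ can be estimated consistently if and only if
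$n/N^{(j-2)/(j-1)}\to\infty$ (Theorems \ref{T:lan} and \ref{T:est}).
\item The adaptive scheme of \cite{KU} can be continued through all estimable
levels. It is efficient at each of them and gives independent chi-squared
tests (Theorems \ref{T:est} and \ref{T:test}).
\item If all parameters have level $1$ or $2$, then \eqref{chain} and
\eqref{sde} are asymptotically equivalent. Otherwise they are equivalent if and
only if $r_j\to0$ for the lowest level $j\ge3$ that occurs
(Theorem \ref{T:lecam}).
\item For any $n$, and without identifiability assumptions, two partially
observed chains can be distinguished if and only if an explicit distance built
from the $r_j$ diverges (Theorem \ref{T:det}).
\end{enumerate}
We are not aware of an earlier efficiency bound or efficient estimator at the
levels $j\ge3$. The difficulty is that the score of one increment tends to zero
at these levels. It must be approximated with a small \emph{relative} error,
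however slowly $N/n$ grows. This is done in Lemma \ref{L:score}.

Section \ref{S:ass} contains the assumptions. Section \ref{S:est} treats
estimation and the comparison with \eqref{sde}, and Section \ref{S:test} treats
testing. Section \ref{S:ex} applies the results to mass action networks and to
an SIR model with superspreading. All proofs are in Section \ref{S:proofs}.

\section{Notation and assumptions}\label{S:ass}

Limits are taken as $N\to\infty$. We put $m:=N/n$, the order of the number of
jumps between two observations. For $m\ge1$ we have $r_j=\sqrt n\,m^{1-j/2}$.
We write $\|P-Q\|:=\sup_A|P(A)-Q(A)|$. For tensors $F,G$ of order $j$ and a
positive definite matrix $A$, let
\[
\langle F,G\rangle_A:=\langle F,(A^{-1})^{\otimes j}G\rangle,\qquad
|F|_A^2:=\langle F,F\rangle_A .
\]
Let $\phi_t(x,\theta)$ be the flow of $\dot x=b(x,\theta)$, and let
$x^\theta_t:=\phi_t(x_0,\theta)$.

\begin{enumerate}
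\item[{\bf[A1]}] The chain does not explode, and $X_0=x_0+O(1/N)$. There is an
open set $\mathcal U\subset\R^d$ containing $x^\theta_t$ for all $t\in[0,1]$ and
$\theta\in\Theta$. Each $\lambda_\ell$ is smooth and positive on a neighbourhood
of $\mathcal U\times\Theta$, and $\lambda_\ell^N=\lambda_\ell+O(1/N)$ uniformly
on compact subsets of $\mathcal U\times\Theta$.
\item[{\bf[A2]}] For some $J\ge\max(2,|L|)$ we have
$\theta=(\theta_1,\dots,\theta_J)$ with $\theta_j\in\R^{p_j}$, $p_j\ge0$, and
$\kappa_j(x,\theta)$ depends on $\theta$ only through
$\theta_{\le j}:=(\theta_1,\dots,\theta_j)$.
\end{enumerate}
Let $\partial_j$ denote the derivative in $\theta_j$, and define the symmetric
$p_j\times p_j$ matrix $I_j(\theta)$ by
\begin{equation}\label{info}
u^\top I_j(\theta)u:=\frac1{j!}\int_0^1
\bigl|\partial_j\kappa_j(x^\theta_t,\theta)u\bigr|^2_{a(x^\theta_t,\theta)}\,dt .
\end{equation}
\begin{enumerate}
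\item[{\bf[A3]}] If $\theta,\theta'\in\Theta$, $\theta'_{<j}=\theta_{<j}$ and
$\kappa_j(x^\theta_t,\theta')=\kappa_j(x^\theta_t,\theta)$ for all $t\in[0,1]$,
then $\theta'_j=\theta_j$.
\item[{\bf[A4]}] $I_j(\theta)$ is nonsingular for all $j$ and all
$\theta\in\Int\Theta$.
\item[{\bf[B]}] $n\to\infty$ and $n/N\to0$.
\end{enumerate}
Statements about empty blocks are void. We fix a compact neighbourhood
$\mathcal V\subset\mathcal U$ of $\{x^\theta_t:t\in[0,1],\theta\in\Theta\}$ and
stop $Y$ when it leaves $\mathcal V$. The laws of $(X_{t_k})_k$ and
$(Y_{t_k})_k$ are denoted by $P_\theta$ and $Q_\theta$.

\begin{remark}
(i) The matrices $I_1$ and $I_2$ are the matrices $I_b$ and $I_\sigma$ of
\cite{KU}. Condition [A2] extends the splitting into drift and diffusion
parameters, and it allows a parameter to reappear in all higher moments.
Corollary \ref{C:mass} verifies [A2]--[A4] for mass action kinetics.

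(ii) A single model can always be reduced to the case where $L$ generates
$\Z^d$, by taking coordinates in the lattice generated by $L$. This removes
conservation laws and makes $a$ positive definite.

(iii) Condition [B] says only that there are many observations and many jumps
between them. The theory is an interior one: in an epidemic, the initial number
of infectives must be of order $N$.
\end{remark}

\section{Adaptive estimation}\label{S:est}

\subsection{Efficiency bound}

Put $\bar\kappa_j(x,\theta):=h^{-1}\int_0^h\kappa_j(\phi_s(x,\theta),\theta)\,ds$
and
\[
U_k(\theta):=\frac{X_{t_k}-\phi_h(X_{t_{k-1}},\theta)}{\varepsilon\sqrt h}
=\frac{N(X_{t_k}-X_{t_{k-1}})}{\sqrt m}-\sqrt m\,\bar\kappa_1(X_{t_{k-1}},\theta).
\]
The residual of order $j$ is the Appell (or Wick) polynomial
\begin{equation}\label{wick}
R_{j,k}(\theta):=\nabla_w^j\exp\Bigl\{w\cdot U_k(\theta)
-\sum_{i=2}^j\frac{m^{1-i/2}}{i!}
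\bigl\langle\bar\kappa_i(X_{t_{k-1}},\theta),w^{\otimes i}\bigr\rangle\Bigr\}
\Big|_{w=0}.
\end{equation}
It depends on $\theta$ only through $\theta_{\le j}$. For example,
\[
R_{1,k}=U_k,\qquad R_{2,k}=U_k^{\otimes2}-\bar\kappa_2,\qquad
R_{3,k}=U_k^{\otimes3}-3\operatorname{sym}(\bar\kappa_2\otimes U_k)
-m^{-1/2}\bar\kappa_3 .
\]
Define $Z_{j}(\theta)\in\R^{p_j}$ by
\[
u^\top Z_j(\theta):=\frac1{j!\sqrt n}\sum_{k=1}^n
\bigl\langle\partial_j\kappa_j(X_{t_{k-1}},\theta)u,\,R_{j,k}(\theta)
\bigr\rangle_{a(X_{t_{k-1}},\theta)} .
\]
In Theorems \ref{T:lan}, \ref{T:est} and \ref{T:test}, the true parameter is an
arbitrary sequence $\theta^N\to\theta^0\in\Int\Theta$, and $q\in\{2,\dots,J\}$
is any index with $r_q\to\infty$.

\begin{theorem}\label{T:lan}
Assume [A1]--[A4] and [B].

(i) Let $\theta'^N:=\theta^N+(u_1/r_1,\dots,u_q/r_q,0,\dots,0)$. Under
$P_{\theta^N}$,
\[
\log\frac{dP_{\theta'^N}}{dP_{\theta^N}}
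=\sum_{j=1}^q\Bigl\{u_j^\top Z_j(\theta^N)
-\frac12u_j^\top I_j(\theta^0)u_j\Bigr\}+o_P(1),
\]
and $(Z_j(\theta^N))_{j\le q}\overset{d}{\to}
\mathcal N\bigl(0,\operatorname{diag}(I_1(\theta^0),\dots,I_q(\theta^0))\bigr)$.

(ii) If $r_j\not\to\infty$, no estimator of $\theta_j$ is consistent at two
distinct points of $\Theta$ which differ only in the block $j$.
\end{theorem}

\subsection{Adaptive estimator}

For positive definite weights $A=(A_k)_{k\le n}$, set
\[
V_j(\theta\,|\,A):=\frac1{j!}\sum_{k=1}^n|R_{j,k}(\theta)|^2_{A_k}.
\]
All minimizers below are chosen measurably. The definition is arbitrary on the
event, of vanishing probability, that some flow involved leaves $\mathcal U$.
\begin{enumerate}
\item[Step 1.] Take identity weights. Minimize $V_1$ over $\Theta$ to obtain
$\tilde\theta_1$. Let $\tilde\theta$ minimize $V_2$ over
$\{\theta\in\Theta:\theta_1=\tilde\theta_1\}$. Put
$\hat A_k:=a(X_{t_{k-1}},\tilde\theta)$.
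\item[Step 2.] For $j=1,2,\dots$ in turn, let $\hat\theta_j$ be the block $j$ of
a minimizer of $V_j(\theta\,|\,\hat A)$ over
\[
\hat\Theta_j:=\{\theta\in\Theta:\theta_{<j}=\hat\theta_{<j}\}.
\]
\end{enumerate}
Each minimization involves one block only, and none requires a value for the
later blocks.

\begin{theorem}\label{T:est}
Assume [A1]--[A4] and [B]. Under $P_{\theta^N}$,
\[
r_j(\hat\theta_j-\theta^N_j)=I_j(\theta^0)^{-1}Z_j(\theta^N)+o_P(1),
\qquad j\le q .
\]
Consequently,
\[
\bigl(r_j(\hat\theta_j-\theta^N_j)\bigr)_{j\le q}\overset{d}{\to}
\mathcal N\bigl(0,\operatorname{diag}(I_1(\theta^0)^{-1},\dots,
I_q(\theta^0)^{-1})\bigr).
\]
\end{theorem}

By Theorem \ref{T:lan} and H\'ajek's convolution theorem \cite{vdV}, this is the
best limit law for a regular estimator, even if $\theta_{>q}$ is known.

\begin{remark}
For $j\ge3$, the condition $r_j\to\infty$ reads
$(\varepsilon n^{\rho_j})^{-1}\to0$ with $\rho_j=(j-1)/(2j-4)$. In \cite{GS,KU}
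the exponent $\rho$ fixes the order of a Taylor expansion. For the chain, the
exponents $1,\frac34,\frac23,\frac58,\dots$ are information thresholds.
\end{remark}

\subsection{Comparison with the small diffusion}

Let $K\subset\Int\Theta$ be compact with nonempty interior, and put
$\mathcal P_N:=(P_\theta)_{\theta\in K}$ and
$\mathcal Q_N:=(Q_\theta)_{\theta\in K}$. Le Cam's distance
$\Delta(\mathcal P_N,\mathcal Q_N)$ is the maximum of
$\inf_T\sup_{\theta}\|TP_\theta-Q_\theta\|$ and
$\inf_T\sup_{\theta}\|TQ_\theta-P_\theta\|$, where $T$ runs over Markov kernels.

\begin{theorem}\label{T:lecam}
Assume [A1]--[A4] and [B]. If $p_j=0$ for all $j\ge3$, then
$\Delta(\mathcal P_N,\mathcal Q_N)\to0$. Otherwise, with
$j_*:=\min\{j\ge3:p_j>0\}$,
\[
\Delta(\mathcal P_N,\mathcal Q_N)\to0
\quad\Longleftrightarrow\quad n=o\bigl(N^{(j_*-2)/(j_*-1)}\bigr).
\]
\end{theorem}

\section{Adaptive tests}\label{S:test}

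\subsection{Tests for each level}

Let $v^{[s]}$ denote the first $s$ coordinates of a vector $v$. For $j\le q$ and
$1\le s\le p_j$, consider the hypothesis $H_0^{(j)}:\theta_j^{[s]}=\vartheta$ and
the statistic
\[
\Lambda_j:=\min_{\theta\in\hat\Theta_j,\ \theta_j^{[s]}=\vartheta}
V_j(\theta\,|\,\hat A)-\min_{\theta\in\hat\Theta_j}V_j(\theta\,|\,\hat A),
\qquad \min\emptyset:=\infty .
\]
Let $\Sigma_j$ be the upper left $s\times s$ block of $I_j(\theta^0)^{-1}$.

\begin{theorem}\label{T:test}
Assume [A1]--[A4] and [B], and put
$\delta_N:=r_j((\theta^N_j)^{[s]}-\vartheta)$. If $\delta_N\to\delta$, then
$\Lambda_j$ converges under $P_{\theta^N}$ to the chi-squared law with $s$
degrees of freedom and noncentrality $\delta^\top\Sigma_j^{-1}\delta$. In
particular, $\Lambda_j\overset{d}{\to}\chi^2_s$ under $H_0^{(j)}$. These limits
hold jointly and are independent for different $j$. If $|\delta_N|\to\infty$,
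then $\Lambda_j\to\infty$ in probability.
\end{theorem}

\subsection{Detection boundary}

We now drop [A2]--[A4] and [B], and allow partial observation. Let $\Pi$ be an
integer matrix mapping $\Z^d$ onto $\Z^e$, and suppose that only
$\Pi(X_{t_k}-X_{t_{k-1}})$, $k\le n$, is observed. For a sequence
$\theta^N\in\Theta$ put
\[
c_{j,k}:=n\int_{t_{k-1}}^{t_k}
\Pi^{\otimes j}\kappa_j(x^{\theta^N}_t,\theta^N)\,dt .
\]
Consider a second model, marked by primes, with the same $N$, $n$ and $e$. Its
dimension, jump set, rates, initial state, parameter sequence and matrix $\Pi'$
may all be different. Set
\[
\varrho_N^2:=\sum_{j=1}^{|L|+|L'|}r_j^2\cdot\frac1n\sum_{k=1}^n
|c_{j,k}-c'_{j,k}|^2 .
\]

\begin{theorem}\label{T:det}
Assume that both models satisfy [A1], and let $n=n_N\ge1$ be arbitrary. There are
tests between the two models whose two error probabilities tend to zero if and
only if $\varrho_N\to\infty$.

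In particular, let both parameters be fixed and $n\to\infty$. Suppose that
$j\ge2$ is the first order at which the curves
$t\mapsto\Pi^{\otimes j}\kappa_j(x^\theta_t,\theta)$ of the two models differ.
Then such tests exist if and only if $n/N^{(j-2)/(j-1)}\to\infty$.
\end{theorem}

\section{Examples}\label{S:ex}

\subsection{Model 1 (Mass action networks)}

Let $y$ run over a finite set of source complexes, each with a jump set $L_y$
and a smooth positive function $g_y$, usually a monomial. Let
\[
\lambda_\ell(x,\theta)=\sum_{y:\,\ell\in L_y}\theta_{y,\ell}\,g_y(x),
\]
where all rate constants $\theta_{y,\ell}>0$ are unknown. Let $d_j(y)$ be the
rank of the family $\{(\ell,\ell^{\otimes2},\dots,\ell^{\otimes j}):\ell\in L_y\}$,
with $d_0(y)=0$. The \emph{depth} $D$ of the network is the least $j$ such that
$d_j(y)=|L_y|$ for all $y$. The conditions $D=1$ and $D\le2$ are the
identifiability criteria of \cite{CP} and \cite{FHX}, respectively.

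\begin{corollary}\label{C:mass}
Assume [A1] and [B], and suppose that the functions $t\mapsto g_y(x^\theta_t)$
are linearly independent for every $\theta\in\Theta$. After a linear change of
parameter, [A2]--[A4] hold with $p_j=\sum_y(d_j(y)-d_{j-1}(y))$, and $p_j>0$
exactly for $j\le D$. Therefore:
\begin{enumerate}
\item[(i)] The vector of rate constants can be estimated consistently on
$\Int\Theta$ if and only if $r_D\to\infty$.
\item[(ii)] If $D\le2$, the chain and its Langevin equation are asymptotically
equivalent. If $D\ge3$, they are asymptotically equivalent if and only if
$n=o(\sqrt N)$.
\end{enumerate}
\end{corollary}

Example 1.1 of \cite{FHX} has the reactions $\emptyset\to S,\,2S,\,3S$ and
$S\to\emptyset$. The production constants $(4,1,2)$ and $(1,4,1)$ give the same
Langevin equation, but their third moments are $66$ and $60$. By
Theorem \ref{T:det}, they can be distinguished if and only if
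$n/\sqrt N\to\infty$.

\subsection{Model 2 (SIR model with superspreading)}

Let $x=(s,i)$ with $s_0,i_0>0$. A contact infects $k\in\{1,\dots,D\}$
susceptibles at once, so that
\[
\lambda_{(-k,k)}(x)=\beta_k\,si,\qquad\lambda_{(0,-1)}(x)=\gamma i .
\]
Since $s_t$ is strictly decreasing, Corollary \ref{C:mass} applies, and the depth
is $D$. With $B_j:=\sum_kk^j\beta_k$, the blocks are $\theta_1=(B_1,\gamma)$ and
$\theta_j=B_j$ for $2\le j\le D$. Formula \eqref{info} gives
\[
I_1=\operatorname{diag}\Bigl(\frac1{B_2}\int_0^1s_ti_t\,dt,\
\frac1\gamma\int_0^1i_t\,dt\Bigr),\qquad
I_j=\frac1{j!\,B_2^{\,j}}\int_0^1(s_ti_t)^{2-j}dt .
\]
For $D=1$, \eqref{sde} is the SIR diffusion of \cite{GLV2,KU}, and it is
equivalent to the chain in the whole range [B]. For every $D$, the reproduction
number $B_1/\gamma$ has the rate $\sqrt N$. For $D\ge2$, the direction
$((-1)^k\binom Dk)_{k\le D}$ changes every $\beta_k$ and none of
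$B_1,\dots,B_{D-1}$. Hence each single $\beta_k$ is estimable if and only if
$n/N^{(D-2)/(D-1)}\to\infty$.

\section{Proofs}\label{S:proofs}

The letters $c,C$ denote positive constants which do not depend on $N$, $n$, $k$
or $\theta$.

\subsection{Approximating laws}

Take a smooth $\chi:\R^d\to[0,1]$ with compact support in $\mathcal U$ and
$\chi=1$ on $\mathcal V$. Replace $\lambda_\ell$ by $\chi\lambda_\ell+1-\chi$, do
the same for $\lambda^N_\ell$, and do not stop $Y$. The new $\lambda_\ell$ are
bounded above and away from zero and have bounded derivatives of all orders.
Conditions [A2]--[A4] are unaffected. Doob's and Gronwall's inequalities give
\begin{equation}\label{lln}
\E\sup_t|X_t-x^\theta_t|^2+\E\sup_t|Y_t-x^\theta_t|^2\le C/N .
\end{equation}
The old and new processes agree until they leave $\mathcal V$, so their laws
differ by $O(1/N)$, uniformly in $\theta$. When $n\to\infty$, the old and new
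statistics also agree with probability tending to one. We work with the new
coefficients from now on.

Define $\bar\lambda_\ell$ from $\lambda_\ell$ as $\bar\kappa_j$ was defined from
$\kappa_j$. Then $\bar\kappa_j-\kappa_j=O(h)$ uniformly, together with all
derivatives. We use three auxiliary laws of the observations.
\begin{itemize}
\item Under $\tilde P_\theta$, the jump $\ell/N$ has the intensity
$N\lambda_\ell(\phi_{t-t_{k-1}}(X_{t_{k-1}},\theta),\theta)$ on $(t_{k-1},t_k]$.
Given the past, the numbers of jumps in this interval are independent Poisson
variables with means $m\bar\lambda_\ell(X_{t_{k-1}},\theta)$. This is a variant of
tau-leaping \cite{AGK}.
\item Under $\tilde Q_\theta$, the variable $U_k(\theta)$ has the conditional law
$\mathcal N(0,\bar\kappa_2(X_{t_{k-1}},\theta))$. Here and below, $X_{t_k}$
denotes the observation under any of the laws.
\item Under $P^0_\theta$, the jump $\ell/N$ has the deterministic intensity
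$N\lambda_\ell(x^\theta_t,\theta)$.
\end{itemize}

\begin{lemma}\label{L:approx}
Assume [A1].

(i) $\|P_\theta-\tilde P_\theta\|+\|Q_\theta-\tilde Q_\theta\|
\le C(n^{-1/2}+N^{-1/2})$.

(ii) For every sequence $\theta^N$, the laws $P_{\theta^N}$ and $P^0_{\theta^N}$
are mutually contiguous.
\end{lemma}

\begin{proof}
Consider two laws of a point process with predictable intensities
$\alpha_\ell,\beta_\ell\in[cN,CN]$. By Girsanov's formula, their Kullback--Leibler
divergence is
\[
\E_\alpha\sum_\ell\int_0^1\Bigl(\alpha_\ell\log\frac{\alpha_\ell}{\beta_\ell}
-\alpha_\ell+\beta_\ell\Bigr)dt
\le\frac CN\,\E_\alpha\sum_\ell\int_0^1(\alpha_\ell-\beta_\ell)^2dt ,
\]
and sampling can only decrease it. Under $\tilde P_\theta$, the process
$X_t-\phi_{t-t_{k-1}}(X_{t_{k-1}},\theta)$ is a martingale on $[t_{k-1},t_k]$ with
second moment at most $Ch/N$. Hence $\KL(\tilde P_\theta|P_\theta)\le C(h+1/N)$.
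Under both $P_\theta$ and $P^0_\theta$ we have $\E|X_t-x^\theta_t|^2\le C/N$. Hence
both divergences between these two laws are bounded. The inequality
$P(A)\log(1/Q(A))\le\KL(P|Q)+\log2$ then gives (ii).

For the diffusion we use an entropy inequality of the type proved in \cite{BRS},
which we derive directly. Fix $Y_0=x$, omit $\theta$, and write
$\phi_s=\phi_s(x)$. Let $G_s:=\int_0^sa(\phi_u)du$, and let
$\gamma_s:=\mathcal N(\phi_s,\varepsilon^2G_s)$, which is the law of
$\phi_s+\varepsilon\int_0^sa^{1/2}(\phi_u)dW_u$. For $f\in C_b^\infty$, the
function $v(s,y):=\log\E[e^{f(Y_h)}\,|\,Y_s=y]$ has bounded derivatives and solves
\[
\partial_sv+b\cdot\nabla v+\tfrac{\varepsilon^2}2
\bigl(\langle a,\nabla^2v\rangle+\nabla v^\top a\nabla v\bigr)=0 .
\]
It\^o's formula and one integration by parts give
\[
\frac d{ds}\int v\,d\gamma_s
=\int\Bigl(\Phi_s\cdot\nabla v-\tfrac{\varepsilon^2}2\nabla v^\top a\nabla v\Bigr)
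d\gamma_s\le\frac C{\varepsilon^2}\int|\Phi_s|^2d\gamma_s,
\]
where
\[
\Phi_s(y):=b(\phi_s)-b(y)+\tfrac{\varepsilon^2}2\operatorname{div}a(y)
+\tfrac12\bigl(a(\phi_s)-a(y)\bigr)G_s^{-1}(y-\phi_s).
\]
Since $|\Phi_s(y)|\le C(|y-\phi_s|+\varepsilon^2+|y-\phi_s|^2/s)$, the derivative
is at most $C(s+\varepsilon^2)$. Thus
\[
\int f\,d\gamma_h-\log\E e^{f(Y_h)}\le C(h^2+\varepsilon^2h).
\]
The supremum of the left side over $f$ is the divergence of $\gamma_h$ from the law
of $Y_h$, and $\gamma_h$ is the transition law of $\tilde Q_\theta$. The chain rule
gives $\KL(\tilde Q_\theta|Q_\theta)\le C(h+1/N)$. Pinsker's inequality completes
the proof of (i).
\end{proof}

\subsection{Compound Poisson laws}

In this subsection, $L\subset\Z^d\setminus\{0\}$ is any finite set,
$J\ge\max(2,|L|)$, $m>0$ and $c_0\in(0,1)$. Constants depend only on $L$, $J$ and
$c_0$. Let $\mathcal M$ be the set of $\mu\in[0,1/c_0]^L$ such that
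$\{\ell:\mu_\ell\ge c_0\}$ generates $\Z^d$. Let $p_\mu$ be the law of
$S=\sum_\ell\ell\,\mathsf n_\ell$, where the $\mathsf n_\ell$ are independent
Poisson variables with means $m\mu_\ell$. For $\nu\in\R^L$ put
\[
M_j(\nu):=\sum_\ell\nu_\ell\,\ell^{\otimes j},\qquad
\psi_\nu(w):=\sum_\ell\nu_\ell(e^{w\cdot\ell}-1),\qquad
\|\nu\|_m:=\sqrt m\sum_{j=1}^J\frac{|M_j(\nu)|}{(m\vee1)^{(j-1)/2}} .
\]
For $\ell_0\in L$, the product of $(z-\ell)\cdot(\ell_0-\ell)$ over
$\ell\in(L\cup\{0\})\setminus\{\ell_0\}$ is a polynomial in $z$ of degree $|L|$. It
vanishes at every point of $L\cup\{0\}$ except $\ell_0$. Therefore
\begin{equation}\label{interp}
|\nu|\le C\sum_{j\le |L|}|M_j(\nu)|,\qquad\text{and so}\qquad
|\nu|\le Cm^{J/2-1}\|\nu\|_m\quad(m\ge1).
\end{equation}

Let $a:=M_2(\mu)$, which is uniformly positive definite on $\mathcal M$, and let
$u=u(y):=(y-mM_1(\mu))/\sqrt m$. For $m\ge1$ each cumulant of $u(S)$ is bounded, and
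hence so is each moment. With $G\sim\mathcal N(0,a)$, the Hermite tensors are
\[
H_j(u;a):=\nabla_w^j\,e^{w\cdot u-w^\top aw/2}\big|_{w=0}=\E(u+\mathrm iG)^{\otimes j}.
\]
For symmetric tensors $F,F'$ they satisfy
\begin{equation}\label{orth}
\E\bigl[\langle F,H_i(G;a)\rangle_a\langle F',H_j(G;a)\rangle_a\bigr]
=1_{\{i=j\}}\,j!\,\langle F,F'\rangle_a .
\end{equation}
We compare the score $s_{\mu,\nu}:=\partial_t\log p_{\mu+t\nu}|_{t=0}$ with
\[
\mathcal H_{\mu,\nu}(y):=\sum_{j=1}^J\frac{m^{1-j/2}}{j!}
\langle M_j(\nu),H_j(u;a)\rangle_a .
\]

\begin{lemma}\label{L:score}
Let $\mu\in\mathcal M$.

(i) There are constants $c_1,m_0$ such that $p_\mu(y)\ge cm^{-d/2}e^{-C|u|^2}$
whenever $m\ge m_0$, $y\in\Z^d$ and $|u|\le c_1\sqrt m$.

(ii) If $m\ge1$ and $\mu_*:=\min_\ell\mu_\ell>0$, then for all $\nu\in\R^L$,
\[
\bigl\|(1+|u|)^J(s_{\mu,\nu}-\mathcal H_{\mu,\nu})\bigr\|_{L^2(p_\mu)}
\le C\mu_*^{-3/4}m^{-1/2}\|\nu\|_m .
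\]
\end{lemma}

\begin{proof}
{\bf 1st step.} Let $|u|\le c_1\sqrt m$ with $c_1$ small. We have
$\nabla\psi_\mu(0)=M_1(\mu)$ and $\nabla^2\psi_\mu(0)=a$. By the inverse function
theorem there is $z\in\R^d$ with $m\nabla\psi_\mu(z)=y$ and
\begin{equation}\label{saddle}
|z|\le C|u|/\sqrt m\le1,\qquad|\sqrt m\,z-a^{-1}u|\le C|u|^2/\sqrt m .
\end{equation}
Fourier inversion gives, for this or any other real $z$,
\begin{equation}\label{inv}
p_\mu(y)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}
e^{m\psi_\mu(z+\mathrm i\xi)-(z+\mathrm i\xi)\cdot y}\,d\xi .
\end{equation}
For $\zeta\in\sqrt m[-\pi,\pi]^d$ put
\[
\omega(\zeta):=\exp\Bigl\{m\sum_\ell\mu_\ell e^{z\cdot\ell}
\bigl(e^{\mathrm i\zeta\cdot\ell/\sqrt m}-1-\mathrm i\zeta\cdot\ell/\sqrt m\bigr)\Bigr\},
\]
and put $\omega:=0$ elsewhere. Then
$p_\mu(y)=(2\pi)^{-d}m^{-d/2}e^{m\psi_\mu(z)-z\cdot y}\int\omega$.

If $L_0$ generates $\Z^d$, then
$\sum_{\ell\in L_0}(1-\cos\xi\cdot\ell)\ge c|\xi|^2$ on $[-\pi,\pi]^d$. Hence
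$|\omega(\zeta)|\le e^{-c|\zeta|^2}$. The exponent of $\omega$ differs from
$-\zeta^\top a\zeta/2$ by at most $C(|z||\zeta|^2+|\zeta|^3/\sqrt m)$. Using
$|e^{\alpha}-e^{\beta}|\le|\alpha-\beta|\max(|e^\alpha|,|e^\beta|)$ inside the cube,
and the Gaussian decay outside it, we obtain
\begin{equation}\label{omega}
\bigl|\omega(\zeta)-e^{-\zeta^\top a\zeta/2}\bigr|
\le Cm^{-1/2}(1+|u|)e^{-c|\zeta|^2},\qquad\zeta\in\R^d .
\end{equation}
Thus $\int\omega\ge c$ if $c_1$ is small and $m\ge m_0$. By convexity and
\eqref{saddle}, $m\psi_\mu(z)-z\cdot y\ge-\sqrt m\,z\cdot u\ge-C|u|^2$. This
proves (i).

{\bf 2nd step.} Differentiating \eqref{inv} in $\mu$ with $z$ held fixed gives
\[
s_{\mu,\nu}(y)=\int m\psi_\nu(w/\sqrt m)\,\omega(\zeta)\,d\zeta\Big/\int\omega,
\qquad w:=\sqrt m\,z+\mathrm i\zeta .
\]
Let $T(w):=\sum_{j\le J}m^{1-j/2}\langle M_j(\nu),w^{\otimes j}\rangle/j!$, where the
pairing is extended bilinearly. The coefficients of $T$ are at most $C\|\nu\|_m$. On
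the support of $\omega$ we have $|w|\le C\sqrt m$, so Taylor's formula and
\eqref{interp} give
\[
|m\psi_\nu(w/\sqrt m)-T(w)|\le Cm^{1-(J+1)/2}|\nu||w|^{J+1}
\le Cm^{-1/2}\|\nu\|_m|w|^{J+1}.
\]
We now replace $m\psi_\nu(w/\sqrt m)$ by $T(w)$, then $\sqrt m\,z$ by $a^{-1}u$
using \eqref{saddle}, and finally $\omega$ by the Gaussian function using
\eqref{omega}. The result is
$\E\,T(a^{-1}(u+\mathrm iG))=\mathcal H_{\mu,\nu}(y)$. Adding the three errors,
\[
|s_{\mu,\nu}(y)-\mathcal H_{\mu,\nu}(y)|\le Cm^{-1/2}\|\nu\|_m(1+|u|)^{J+1}
\qquad(|u|\le c_1\sqrt m,\ m\ge m_0).
\]
This gives the bound in (ii) on $\{|u|\le c_1\sqrt m\}$.

{\bf 3rd step.} The score is the conditional expectation of the score of the counts:
\begin{equation}\label{cond}
s_{\mu,\nu}(S)=\E\Bigl[\sum_\ell\nu_\ell(\mathsf n_\ell/\mu_\ell-m)\,\Big|\,S\Bigr].
\end{equation}
Since $\E(\mathsf n_\ell-m\mu_\ell)^4\le Cm^2\mu_\ell$, \eqref{interp} yields
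\[
\|s_{\mu,\nu}-\mathcal H_{\mu,\nu}\|_{L^4(p_\mu)}
\le C\mu_*^{-3/4}m^{(J-1)/2}\|\nu\|_m .
\]
The $L^4(p_\mu)$ norm of $(1+|u|)^J1_{\{|u|>c_1\sqrt m\}}$ is $O(m^{-J/2})$, because
all moments of $u(S)$ are bounded. H\"older's inequality gives (ii) for $m\ge m_0$.
For $1\le m\le m_0$, (ii) follows from the last display alone.
\end{proof}

Let $\mathcal A(\mu,\mu'):=\sum_y\sqrt{p_\mu(y)p_{\mu'}(y)}$ be the Hellinger
affinity, and let $\|\cdot\|_2$ be the norm of $\ell^2(\Z^d)$.

\begin{lemma}\label{L:hell}
Let $\mu,\mu'\in\mathcal M$ satisfy $\mu_\ell\vee\mu'_\ell\ge c_0$ for all $\ell$,
and put $\nu:=\mu'-\mu$.

(i) If $m\ge1$ and $\mu_\ell\wedge\mu_\ell'\ge c_0$ for all $\ell$, then
\[
\bigl\|\sqrt{p_{\mu'}}-\sqrt{p_\mu}\,(1+\tfrac12\mathcal H_{\mu,\nu})\bigr\|_2
\le C\|\nu\|_m(m^{-1/2}+\|\nu\|_m).
\]

(ii) For each $B$ there is $C_B$ such that, for all $m>0$ and $\|\nu\|_m\le B$,
\[
C_B^{-1}\|\nu\|_m^2\le-\log\mathcal A(\mu,\mu')\le C_B\|\nu\|_m^2 .
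\]

(iii) $\mathcal A(\mu,\mu')\to0$ along every sequence with $\|\nu\|_m\to\infty$.
\end{lemma}

\begin{proof}
An index $t$ refers to $\mu+t\nu$. This vector belongs to the class $\mathcal M$
defined with $c_0/2$, and its entries are at least $c_0\min(t,1-t)$. We have
\begin{equation}\label{path}
\sqrt{p_{\mu'}}-\sqrt{p_\mu}=\frac12\int_0^1s_t\sqrt{p_t}\,dt .
\end{equation}

(i) By Lemma \ref{L:score}, replacing $s_t$ by $\mathcal H_t$ in \eqref{path} costs
$Cm^{-1/2}\|\nu\|_m$. Both $\partial_tu_t=-\sqrt mM_1(\nu)$ and
$\partial_ta_t=M_2(\nu)$ are bounded by $\|\nu\|_m$. Hence
\[
|\mathcal H_t|\le C\|\nu\|_m(1+|u_t|)^J,\qquad
|\partial_t\mathcal H_t|\le C\|\nu\|_m^2(1+|u_t|)^J .
\]
By Lemma \ref{L:score} again,
$\partial_t(\mathcal H_t\sqrt{p_t})
=(\partial_t\mathcal H_t+\frac12\mathcal H_ts_t)\sqrt{p_t}$
has norm at most $C\|\nu\|_m^2$. So replacing $\mathcal H_t\sqrt{p_t}$ by its value
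at $t=0$ costs $C\|\nu\|_m^2$.

(ii) Put $\mathsf h:=\|\sqrt{p_{\mu'}}-\sqrt{p_\mu}\|_2$, so that
$\mathcal A=1-\mathsf h^2/2$. We have
$\|s_t\sqrt{p_t}\|_2\le C\min(t,1-t)^{-3/4}\|\nu\|_m$. For $m\ge1$ this follows from
Lemma \ref{L:score}, and for $m\le1$ from \eqref{cond} and \eqref{interp}. Thus
\eqref{path} gives $\mathsf h\le C\|\nu\|_m$.

For the upper bound it remains to show that $\mathcal A\ge c_B>0$. The two means
differ by at most $B\sqrt m$. If $m$ exceeds a suitable $m_B$, apply
Lemma \ref{L:score}(i) to both laws and sum over the lattice points with $|u|\le1$,
of which there are at least $cm^{d/2}$. If $m\le m_B$, use
$\mathcal A\ge\sqrt{p_\mu(0)p_{\mu'}(0)}\ge e^{-Cm_B}$.

For the lower bound put $\sigma:=\sqrt{m\vee1}$ and $\tau:=\sqrt{m\wedge1}$. For
$w\in\mathbb C^d$ let
\[
f(y):=\exp\{w\cdot y/\sigma-m\psi_\mu(w/\sigma)\},\qquad F(w):=m\psi_\nu(w/\sigma).
\]
Then $\E_\mu f=1$, $\E_{\mu'}f=e^{F(w)}$ and
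$\sum_{j\le J}|\nabla^jF(0)|=\tau\|\nu\|_m$. For $|w|\le2$ we have
$|F(w)|\le C(B+1)|w|$. So $|F|\le1/2$ on a ball $|w|\le w_B\le1$. On this ball,
\[
\E_\mu|f-1|^2+\E_{\mu'}|f-1|^2\le C_B\tau^2 .
\]
Indeed, for $m\le1$ the expectations of $f$ and $|f|^2$ are $1+O(m)$ under both
laws. For $m\ge1$ the linear terms cancel in
$\log\E_\mu|f|^2=m\psi_\mu(2\operatorname{Re}w/\sigma)
-2m\operatorname{Re}\psi_\mu(w/\sigma)$, and
$\E_{\mu'}|f|^2=e^{F(2\operatorname{Re}w)}\E_\mu|f|^2$. By the Cauchy--Schwarz
inequality,
\[
|F(w)|\le2|e^{F(w)}-1|=2\Bigl|\sum_y(f-1)(p_{\mu'}-p_\mu)\Bigr|\le C_B\tau\mathsf h .
\]
Cauchy's estimates give $\|\nu\|_m\le C_B\mathsf h$. Finally,
$-\log\mathcal A\ge\mathsf h^2/2$.

(iii) The terms with $j\ge2$ in $\|\nu\|_m$ are bounded, so
$\sqrt m|M_1(\nu)|\to\infty$. The means differ by $m|M_1(\nu)|$ and the variances
are $O(m)$. Chebyshev's inequality gives the claim.
\end{proof}

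\begin{proof}[\bf Proof of Theorem \ref{T:det}]
By Lemma \ref{L:approx}(ii), a sequence of tests is consistent for the two models if
and only if it is consistent for their two laws $P^0$. Under these laws, the
variables $N\Pi(X_{t_k}-X_{t_{k-1}})$ are independent. Their laws are $p_{\mu_k}$ and
$p_{\mu'_k}$, with the jump set $(\Pi L\cup\Pi'L')\setminus\{0\}\subset\Z^e$, where
$M_j(\mu_k)=c_{j,k}$ and $M_j(\mu'_k)=c'_{j,k}$. Both $\Pi L$ and $\Pi'L'$ generate
$\Z^e$, so Lemma \ref{L:hell} applies with a fixed $c_0$ and $J=|L|+|L'|$. With
$\nu_k:=\mu'_k-\mu_k$, the sum $\sum_k\|\nu_k\|_m^2$ lies between $\varrho_N^2$ and
$J\varrho_N^2$.

Consistent tests exist if and only if $\prod_k\mathcal A(\mu_k,\mu'_k)\to0$. If
$\varrho_N$ is bounded along a subsequence, Lemma \ref{L:hell}(ii) bounds the product
below along it. Suppose that $\varrho_N\to\infty$. Every subsequence has a further
subsequence on which $\max_k\|\nu_k\|_m$ is bounded or tends to infinity. The product
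tends to zero by (ii) in the first case and by (iii) in the second.

For the last assertion, $j\le J$ by \eqref{interp}. The terms of $\varrho_N^2$ of
order less than $j$ vanish. The term of order $j$ is $r_j^2(c+o(1))$ with $c>0$, and
the later terms are $O(r_j^2)$. So $\varrho_N\to\infty$ if and only if
$r_j\to\infty$.
\end{proof}

\subsection{Expansion of the likelihood}

Assume [A1] and [B], and let $\theta^N\to\theta^0$. Write $\E_{k-1}$ for the
conditional expectation given $X_{t_0},\dots,X_{t_{k-1}}$, and put
$U_k:=U_k(\theta^N)$ and $R_{j,k}:=R_{j,k}(\theta^N)$. Under $\tilde P_{\theta^N}$,
\[
\E_{k-1}e^{w\cdot U_k}=\exp\sum_{i\ge2}\frac{m^{1-i/2}}{i!}
\langle\bar\kappa_i(X_{t_{k-1}},\theta^N),w^{\otimes i}\rangle .
\]
Hence $\E_{k-1}R_{j,k}=0$ for $j\ge1$, and each conditional moment of $U_k$ differs
from that of $\mathcal N(0,\bar\kappa_2)$ by $O(m^{-1/2})$. Moreover,
\begin{equation}\label{RH}
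|R_{j,k}-H_j(U_k;\bar\kappa_2)|\le Cm^{-1/2}(1+|U_k|)^j .
\end{equation}
By \eqref{lln} and Lemma \ref{L:approx}, $\max_k|X_{t_k}-x^{\theta^0}_{t_k}|\to0$ in
probability. For bounded continuous fields $g_j$ of symmetric tensors of order $j$,
put
\[
Z(g):=\sum_{j=1}^J\frac1{j!\sqrt n}\sum_{k=1}^n
\langle g_j(X_{t_{k-1}}),R_{j,k}\rangle_{a(X_{t_{k-1}},\theta^N)},\qquad
\sigma^2(g):=\sum_{j=1}^J\frac1{j!}\int_0^1
|g_j(x^{\theta^0}_t)|^2_{a(x^{\theta^0}_t,\theta^0)}dt .
\]
By \eqref{orth} and \eqref{RH}, the conditional variances of the martingale
increments of $Z(g)$ add up to $\sigma^2(g)+o_P(1)$. Their fourth moments are
$O(n^{-2})$. The martingale central limit theorem \cite{HH} gives
\begin{equation}\label{clt}
Z(g)\overset{d}{\to}\mathcal N(0,\sigma^2(g)).
\end{equation}
The same facts hold under $\tilde Q_{\theta^N}$ if only $j=1,2$ are kept.

\begin{proposition}\label{P:lr}
Let $\theta'^N\in\Theta$, and suppose that
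$r_j\{\bar\kappa_j(\cdot,\theta'^N)-\bar\kappa_j(\cdot,\theta^N)\}\to g_j$ uniformly
for each $j\le J$. Then under $P_{\theta^N}$, \eqref{clt} holds and
\[
\log(dP_{\theta'^N}/dP_{\theta^N})=Z(g)-\tfrac12\sigma^2(g)+o_P(1).
\]
Consequently,
$\|P_{\theta'^N}-P_{\theta^N}\|\to\|\mathcal N(\sigma(g),1)-\mathcal N(0,1)\|$.
The same statements hold for $Q$, with $g_j$ replaced by $0$ for $j\ge3$.
\end{proposition}

\begin{proof}
We first treat $\tilde P$. Let $(1+\xi_k)^2$ be the ratio of the $k$-th transition
probabilities under $\theta'^N$ and $\theta^N$. Let $2\eta_k$ be the $k$-th
martingale increment of $Z(g)$. The vector
$\nu=\bar\lambda(X_{t_{k-1}},\theta'^N)-\bar\lambda(X_{t_{k-1}},\theta^N)$ satisfies
\[
m^{1-j/2}M_j(\nu)=n^{-1/2}\bigl(g_j(X_{t_{k-1}})+o(1)\bigr).
\]
In particular $\|\nu\|_m\le Cn^{-1/2}$. Lemma \ref{L:hell}(i) and \eqref{RH} give,
uniformly in $k$ and in the past,
\begin{equation}\label{dqm}
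\E_{k-1}(\xi_k-\eta_k)^2=o(1/n).
\end{equation}
Under $\tilde Q_{\theta'^N}$, the conditional mean and covariance of $U_k$ are
shifted by $n^{-1/2}(g_1+o(1))$ and $n^{-1/2}(g_2+o(1))$. The square root of a normal
density is a smooth $L^2$-valued function of these two parameters, with score
$\langle g_1,R_{1,k}\rangle_{\bar\kappa_2}
+\frac12\langle g_2,R_{2,k}\rangle_{\bar\kappa_2}$. So \eqref{dqm} also holds for
$\tilde Q$.

It follows that $\max_k|\xi_k|\to0$ in probability, and that $\sum\xi_k^2$ and
$\sum\E_{k-1}\xi_k^2$ both tend to $\sigma^2(g)/4$. The two transition laws are
equivalent, so $2\E_{k-1}\xi_k=-\E_{k-1}\xi_k^2$. By \eqref{dqm}, the martingale
$\sum(\xi_k-\E_{k-1}\xi_k-\eta_k)$ tends to zero in $L^2$. Therefore
\[
2\sum_k\log(1+\xi_k)=2\sum_k\xi_k-\sum_k\xi_k^2+o_P(1)
=Z(g)-\tfrac12\sigma^2(g)+o_P(1).
\]

Let $f,f'$ be densities of the two exact laws and $\tilde f,\tilde f'$ those of their
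approximations, with respect to a common measure. By Lemma \ref{L:approx}(i), both
$(f-\tilde f)/\tilde f$ and $(f'-\tilde f')/\tilde f$ tend to zero in probability
under $\tilde f$. Since $\log(\tilde f'/\tilde f)$ is tight, it differs from
$\log(f'/f)$ by $o_P(1)$, and this remains true under $f$. The same argument removes
the cutoff $\chi$. The total variation distance equals $\E(1-f'/f)_+$, which gives
its limit.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:lan}]
(i) We have $r_j/r_i\to0$ for $i<j$. By [A2], Proposition \ref{P:lr} applies with
$g_j=\partial_j\kappa_j(\cdot,\theta^0)u_j$ for $j\le q$ and $g_j=0$ for $j>q$.
Replacing $\theta^0$ by $\theta^N$ in $g_j$ changes the martingale $Z(g)$ by
$o_P(1)$. The joint limit follows from \eqref{clt} and the Cram\'er--Wold device.

(ii) Here $j\ge3$, so the two points have the same trajectory and the same $\kappa_i$
for $i<j$. Thus $\varrho_N\le Cr_j$, and Theorem \ref{T:det} excludes a consistent
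test between them.
\end{proof}

\subsection{Estimators and tests}

\begin{proof}[\bf Proof of Theorem \ref{T:est}]
By Lemma \ref{L:approx}, we may work under $\tilde P_{\theta^N}$.

{\bf 1st step.} Let $f_N(x,\alpha)$, $\alpha\in\Theta^3$, be deterministic tensor
fields of order $i\ge1$. Suppose that they and their derivatives of each order in
$\alpha$ are bounded, uniformly in $N$ and $x$. Put
$\Xi(\alpha):=n^{-1/2}\sum_k\langle f_N(X_{t_{k-1}},\alpha),R_{i,k}\rangle$. Each
derivative of $\Xi$ is a martingale with bounded second moment. Sobolev's inequality
on the convex set $\Theta^3$ gives
\begin{equation}\label{sob}
\sup_\alpha\bigl(|\Xi(\alpha)|+|\nabla\Xi(\alpha)|\bigr)=O_P(1).
\end{equation}

We treat both steps of the algorithm at once. Thus $A_k$ is either the identity or
$\hat A_k$, and $\hat\theta_j$ denotes the corresponding estimator. We prove by
induction on $j$ that $r_j(\hat\theta_j-\theta^N_j)=O_P(1)$. Suppose that this holds
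for all indices less than $j$. Then
$\theta^\circ:=(\hat\theta_{<j},\theta^N_{\ge j})$ tends to $\theta^0$ in
probability, and it lies in $\hat\Theta_j$ with probability tending to one.

{\bf 2nd step.} We show that the errors in the earlier blocks are negligible. Put
\[
\delta_{i,k}:=m^{1-i/2}\{\bar\kappa_i(X_{t_{k-1}},\theta^\circ)
-\bar\kappa_i(X_{t_{k-1}},\theta^N)\},\qquad i\le j .
\]
By [A2] and Taylor's formula,
\[
\sqrt n\,\delta_{i,k}=\sum_{l\le i,\ l<j}G_{i,l}(X_{t_{k-1}},\theta^\circ)\,
r_i(\hat\theta_l-\theta^N_l),
\]
where the $G_{i,l}$ are deterministic and have bounded derivatives. The factors
$r_i(\hat\theta_l-\theta^N_l)$ do not depend on $k$. They are $O_P(1)$ for $i<j$ and
$O_P(m^{-1/2})$ for $i=j$. The generating function in \eqref{wick} at $\theta^\circ$
equals the one at $\theta^N$ multiplied by
$\exp\{-\sum_{i\le j}\langle\delta_{i,k},w^{\otimes i}\rangle/i!\}$. Leibniz's rule
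therefore gives, uniformly in $k$,
\[
R_{j,k}(\theta^\circ)=R_{j,k}-\delta_{j,k}
-\sum_{i=1}^{j-1}\binom ji\operatorname{sym}(\delta_{i,k}\otimes R_{j-i,k})
+O_P(n^{-1})(1+|U_k|)^j .
\]
We apply \eqref{sob} to the terms containing $R_{j-i,k}$. For any $f_N$ of order $j$
as in the 1st step, with $\theta^\circ$ as one component of $\alpha$, we obtain
\begin{equation}\label{plug}
\sup_\alpha\Bigl|\frac1{\sqrt n}\sum_k\bigl\langle f_N(X_{t_{k-1}},\alpha),
R_{j,k}(\theta^\circ)-R_{j,k}\bigr\rangle\Bigr|=O_P(m^{-1/2}+n^{-1/2}).
\end{equation}

{\bf 3rd step.} For $\theta\in\hat\Theta_j$ put $v:=r_j(\theta_j-\theta^N_j)$. Let
\[
F(x;\theta,\theta'):=\int_0^1\partial_j\kappa_j(x,\theta'+s(\theta-\theta'))\,ds,
\]
and let $F_k$ be the same expression for $\bar\kappa_j$ at
$(X_{t_{k-1}};\theta,\theta^\circ)$. By \eqref{wick},
$R_{j,k}(\theta)=R_{j,k}(\theta^\circ)-n^{-1/2}F_kv$. Hence
\begin{equation}\label{quad}
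V_j(\theta|A)-V_j(\theta^\circ|A)=\frac1{j!\,n}\sum_k|F_kv|^2_{A_k}
-\frac2{j!\sqrt n}\sum_k\langle F_kv,R_{j,k}(\theta^\circ)\rangle_{A_k}.
\end{equation}
By \eqref{sob} and \eqref{plug} with $\alpha=(\theta,\theta^\circ,\tilde\theta)$, the
last term is $O_P(1)|v|$, uniformly in $\theta$.

We claim that
\[
\int_0^1|F(x^{\theta^0}_t;\theta,\theta')(\theta_j-\theta'_j)|^2dt
\ge c|\theta_j-\theta_j'|^2
\]
for all $\theta'$ near $\theta^0$ and all $\theta\in\Theta$ with
$\theta_{<j}=\theta'_{<j}$. Otherwise, compactness gives a point $\theta^*$ with
$\theta^*_{<j}=\theta^0_{<j}$ and a unit vector $u$ such that
$F(x^{\theta^0}_t;\theta^*,\theta^0)u=0$ for all $t$. If $\theta^*_j\ne\theta^0_j$,
then $u$ is parallel to $\theta^*_j-\theta^0_j$, which contradicts [A3]. If
$\theta^*_j=\theta^0_j$, this contradicts [A4].

The matrices $n^{-1}\sum_kF_k^\top F_k$ differ from the corresponding integrals by
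$o_P(1)$, uniformly in $\theta$, and the norms $|\cdot|_{A_k}$ are uniformly
equivalent to $|\cdot|$. Thus, with probability tending to one,
\begin{equation}\label{coer}
V_j(\theta|A)-V_j(\theta^\circ|A)\ge c|v|^2-O_P(1)|v|
\qquad\text{for all }\theta\in\hat\Theta_j .
\end{equation}
The left side is nonpositive at the minimizer, which completes the induction.

{\bf 4th step.} In particular, $\tilde\theta_{\le2}$ is consistent. Let $A=\hat A$
and let $v$ be bounded. Then $F_k$ and $\hat A_k$ depend only on blocks which
converge to those of $\theta^0$. By \eqref{quad}, \eqref{plug} and the gradient bound
in \eqref{sob},
\begin{equation}\label{local}
V_j(\theta|\hat A)-V_j(\theta^\circ|\hat A)
=v^\top I_j(\theta^0)v-2v^\top Z_j(\theta^N)+o_P(1),
\end{equation}
uniformly on bounded sets of $v$. Since $\theta^0$ is interior and $r_j\to\infty$,
any such set is admissible with probability tending to one. The minimizer is tight,
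so it equals $I_j(\theta^0)^{-1}Z_j(\theta^N)+o_P(1)$.
\end{proof}

For $j\le2$, the first three steps use only that $R_{1,k}$ and $R_{2,k}$ are
martingale differences with bounded moments and that the observations approach
$x^{\theta^0}$. They are therefore valid under $\tilde Q_{\theta^N}$ as well. Put
$\mathsf r(\theta):=(r_1\theta_1,r_2\theta_2)$. Since the sequence $\theta^N$ is
arbitrary and $K$ is compact,
\begin{equation}\label{tight}
\lim_{M\to\infty}\limsup_N\sup_{\theta\in K}\,
(P_\theta+Q_\theta)\bigl(|\mathsf r(\tilde\theta-\theta)|\ge M\bigr)=0 .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{T:test}]
In the notation above, the restriction reads $v^{[s]}=-\delta_N$. If
$|\delta_N|\to\infty$, then $\Lambda_j\to\infty$ by \eqref{coer}. If
$\delta_N\to\delta$, then \eqref{coer} and \eqref{local} show that the restricted
minimizer is tight. With $\hat v:=I_j(\theta^0)^{-1}Z_j(\theta^N)$, \eqref{local}
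gives
\[
\Lambda_j=\min_{v^{[s]}=-\delta}(v-\hat v)^\top I_j(\theta^0)(v-\hat v)+o_P(1)
=(\hat v^{[s]}+\delta)^\top\Sigma_j^{-1}(\hat v^{[s]}+\delta)+o_P(1).
\]
The result follows from Theorem \ref{T:lan}(i).
\end{proof}

\subsection{Asymptotic equivalence}

\begin{proof}[\bf Proof of Theorem \ref{T:lecam}]
The condition on $n$ is equivalent to $r_{j_*}\to0$.

{\bf 1st step} (necessity). Suppose that $r_{j_*}\to r\in(0,\infty]$ along a
subsequence. Fix $\theta\in\Int K$ and a small $u\ne0$, and obtain $\theta'^N\in K$
by adding $u/r_{j_*}$ to the block $j_*$. Proposition \ref{P:lr} applies with $g_j=0$
for $j\ne j_*$. We have $\sigma(g)>0$, by [A3] if $r<\infty$ and by [A4] if
$r=\infty$. Thus $\|P_{\theta'^N}-P_\theta\|$ has a positive limit. Since
$Q_{\theta'^N}=Q_\theta$, we have
$\Delta(\mathcal P_N,\mathcal Q_N)\ge\frac12\|P_{\theta'^N}-P_\theta\|$, which does
not tend to zero.

{\bf 2nd step} (local equivalence). From now on, suppose that $r_{j_*}\to0$ or that
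there is no block of level at least $3$. Let $\theta^N,\theta'^N\in K$ satisfy
$\theta^N\to\theta^0$ and $\mathsf r(\theta'^N-\theta^N)\to(u_1,u_2)$. Then
Proposition \ref{P:lr} applies with $g_j=\partial_j\kappa_j(\cdot,\theta^0)u_j$ for
$j=1,2$ and $g_j=0$ for $j\ge3$. Indeed, for $j\ge3$, either $r_j\to0$, or $\kappa_j$
depends only on $\theta_{\le2}$ and $r_j/r_2\to0$. So the log-likelihood ratios of $P$
and $Q$ have the same Gaussian shift limit. Taking subsequences, we also obtain, for
every $\gamma>0$,
\begin{equation}\label{equi}
\limsup_N\sup\bigl\{\|P_\theta-P_{\theta'}\|+\|Q_\theta-Q_{\theta'}\|:
\theta,\theta'\in K,\ |\mathsf r(\theta-\theta')|\le\gamma\bigr\}\le C\gamma .
\end{equation}

Let $\Delta_N(\theta,B)$ be the Le Cam distance between the restrictions of the two
experiments to $\{\theta'\in K:|\mathsf r(\theta'-\theta)|\le B\}$. We claim that
\begin{equation}\label{loceq}
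\sup_{\theta\in K}\Delta_N(\theta,B)\to0\qquad\text{for every }B .
\end{equation}
Take any subsequence and any $\theta^N\in K$. In the set centred at $\theta^N$, choose
a $\gamma$-net for $|\mathsf r(\cdot)|$ which contains $\theta^N$ and has bounded
cardinality. Along a further subsequence, the cardinality is constant, $\theta^N$
converges, and $\mathsf r(\theta'-\theta^N)$ converges for each point $\theta'$ of the
net. On the net, both experiments converge weakly to the same limit. For a finite
parameter set, weak convergence of experiments is equivalent to convergence in $\Delta$
\cite{LC}. By \eqref{equi}, $\limsup\Delta_N(\theta^N,B)\le C\gamma$ along this
subsequence. Since $\gamma$ is arbitrary, \eqref{loceq} follows.

{\bf 3rd step} (gluing). We follow Le Cam's passage from local to global approximations
\cite{LC}. Fix an integer $M$. For $i=1,\dots,M$, partition $\R^{p_1+p_2}$ by the grid
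of cubes of side $M^2$ shifted by $iM(1,\dots,1)$. By \eqref{loceq}, there are
$\eta_N\to0$ and, for each cube $\mathsf c$, a kernel $T_{\mathsf c}$ such that
$\|T_{\mathsf c}P_\theta-Q_\theta\|\le\eta_N$ whenever $\theta\in K$ and
$\mathsf r(\theta)\in\mathsf c$.

Define a kernel $T$ as follows. Draw $i$ uniformly, and apply $T_{\mathsf c}$ for the
cube $\mathsf c$ of the $i$-th grid which contains $\mathsf r(\tilde\theta)$. For given
$\theta$, the point $\mathsf r(\theta)$ is at distance less than $M/2$ from a face for at
most $p_1+p_2$ of the grids. For the other grids, the selected cube contains
$\mathsf r(\theta)$ unless $|\mathsf r(\tilde\theta-\theta)|\ge M/2$. Hence
\[
\|TP_\theta-Q_\theta\|\le\eta_N+\frac{p_1+p_2}M
+P_\theta\bigl(|\mathsf r(\tilde\theta-\theta)|\ge M/2\bigr).
\]
Let $N\to\infty$ and then $M\to\infty$, and use \eqref{tight}. The same argument applies
with $P$ and $Q$ interchanged.
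\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:mass}]
Let
\[
E_j:=\Bigl\{\theta\in\R^p:\sum_{\ell\in L_y}\theta_{y,\ell}\,\ell^{\otimes i}=0
\text{ for all }y\text{ and }1\le i\le j\Bigr\}.
\]
These subspaces decrease, $E_j$ has codimension $\sum_yd_j(y)$, and $E_{|L|}=\{0\}$ by
\eqref{interp}. Choose linear coordinates with $E_j=\{\theta_{\le j}=0\}$. Since
$\kappa_j$ is linear in $\theta$ and vanishes on $E_j$, [A2] holds. If $u\in E_{j-1}$ and
$\kappa_j(x^\theta_t,u)=0$ for all $t$, the linear independence of the $g_y$ gives
$u\in E_j$. This proves [A3] and [A4].

The number $d_j(y)$ is the dimension of the space $\mathcal F_j$ of restrictions to $L_y$
of polynomials of degree at most $j$ without constant term. We have
$\mathcal F_{j+1}=\mathcal F_1+\sum_iz_i\mathcal F_j$, where the $z_i$ are the coordinate
functions. So the sequence $\mathcal F_j$ is constant as soon as two consecutive terms
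agree. Hence $d_j(y)$ increases strictly until it reaches $|L_y|$, and $p_j>0$ exactly for
$j\le D$. Now (i) follows from Theorems \ref{T:lan}(ii) and \ref{T:est}. Part (ii) follows
from Theorem \ref{T:lecam}, because $j_*=3$ whenever $D\ge3$.
\end{proof}

\end{document}
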